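# On the breakdown of the two-thirds law for the largest Lyapunov exponent in weakly thermostatted long-range systems: A resonant pair approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the disordered phase of the α-XY model with $\alpha>d/2$, the random matrix and geometric theories predict a largest Lyapunov exponent (LLE) of order $\epsilon^{2/3}$, where $\epsilon$ is the coupling between nearest neighbors. Both assume ergodicity. We show that the law can fail when ergodicity is supplied by a vanishingly weak thermostat. The thermostat preserves the Gibbs measure and consists of random kicks, with a period slightly longer than $\epsilon^{-1/2}$ and an amplitude in a specified range of powers of $\epsilon$. It includes a random coupling term, which may be as small as any power of $\epsilon$. For a suitable period we prove that the LLE is at least $\epsilon^{1/2}$, up to logarithms. For $d/2<\alpha<d$ and every temperature above the critical one, this gives $N^{-(1-\alpha/d)/2}$ in place of the predicted $N^{-2(1-\alpha/d)/3}$. For $\alpha>3d/4$ the thermostat may be weaker than the noise that the theories attribute to the interaction itself. For $\alpha>d$, with $\epsilon\to0$ and $N$ polynomial in $1/\epsilon$, the power $1/2$ is exact. The isolated system is not covered.

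## I. Introduction

When many particles interact through long-range forces, each bond is weak, and in a disordered phase the forces on a particle nearly cancel. Chaos then fades as the system grows. The standard setting for studying this effect is the α-XY model [1]. It has $N=m^d$ rotators on the lattice $(\mathbb Z/m\mathbb Z)^d$, with periodic Euclidean distances $r_{ij}$ and Hamiltonian

$$H=\frac12\sum_iL_i^2+\epsilon\sum_{i<j}\frac{1-\cos(\theta_i-\theta_j)}{r_{ij}^{\alpha}},\qquad \epsilon=\frac J{\widetilde N},\qquad \widetilde N=\sum_{j\ne i}r_{ij}^{-\alpha}.\tag{1}$$

For $\alpha<d$ one has $\widetilde N\asymp N^{1-\alpha/d}$, and the disordered phase is $\beta J<2$, where $\beta$ is the inverse temperature [2]. For $\alpha>d$, $\widetilde N$ is bounded, and weak coupling means $J\to0$.

Anteneodo and Vallejos [3] replaced the tangent maps of (1) by independent random symplectic matrices, each standing for one correlation time $\tau_c$. They obtained

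$$\lambda_{max}\propto(\gamma\epsilon^2\tau_c)^{1/3},\qquad \gamma=\sum_{j\ne i}r_{ij}^{-2\alpha}.\tag{2}$$

The geometric calculation of Firpo and Ruffo [4] and a later cumulant expansion [5] give the same law, with $\tau_c$ of order one. We consider $\alpha>d/2$, where $\gamma$ is bounded and (2) reads $\lambda_{max}\propto\epsilon^{2/3}$. Simulations show a somewhat slower decay with $N$ [1,6]. This has been attributed to finite size, but Ref. [3] closes with the warning that the assumed ergodicity and rapid decorrelation have not been established.

Ergodicity can be supplied from outside, by a thermostat so weak that it changes none of the quantities in (2). Does the law then hold? Our purpose is to prove that it need not. We exhibit such a thermostat for which the LLE exceeds (2) by a power of $1/\epsilon$. The excess is produced by rare pairs of neighbors with almost equal velocities, which move as pendulums close to the separatrix.

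The ingredients of this mechanism are known. Mulansky, Ahnert, Pikovsky and Shepelyansky [7] found numerically the power $1/2$, rather than $2/3$, in isolated nearest-neighbor chains, and explained it by resonant triples; see also Basko [8]. Chaos near a perturbed separatrix is classical [9]. Noise-induced exponents of integrable systems were studied by Baxendale and Goukasian [10] and by Lam and Kurchan [11], who stress the role of separatrices. Ginelli *et al.* [12] showed that a few rotators near a separatrix can govern the LLE in the ordered phase at $\alpha=0$. Rigorous lower bounds with very weak noise are available for standard maps and coupled standard maps with large nonlinearity [13,14], where most of phase space expands.

Our system is instead nearly integrable, and its dimension diverges. The main difficulty is to show that the other rotators, some of which amplify perturbations in an uncontrolled way, cannot cancel the growth produced by the pairs. We do this by counting dimensions. To our knowledge, no lower bound even of the order (2) had been proved for this model.

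## II. The largest Lyapunov exponent

Between the times $k\tau$, $k=0,1,\dots$, the system follows Hamilton's equations. At each of these times it receives a kick

$$L\mapsto\sqrt{1-\eta^2}\,L+\eta\beta^{-1/2}\xi,\qquad \xi=\sqrt{1-\chi^2}\,z+\chi\gamma^{-1/2}\nabla\Psi(\theta),\tag{3}$$

where

$$\Psi(\theta)=\sum_{i<j}r_{ij}^{-\alpha}\,\mathbf e(\theta_i)^tZ_{ij}\,\mathbf e(\theta_j),\qquad \mathbf e(\theta)=(\cos\theta,\sin\theta)^t .$$

The entries of the vector $z$ and of the $2\times2$ matrices $Z_{ij}$ are independent standard Gaussians, drawn afresh at each kick. For $\chi=0$ this is the usual partial refreshment of momenta [15], a discrete Langevin bath. The term $\Psi$ is a random fluctuation of the couplings. We need it only in the last step of the proof.

Between kicks the tangent equation is $\delta\ddot\theta=\epsilon\hat b\,\delta\theta$, with

$$b_{ij}=r_{ij}^{-\alpha}\cos(\theta_i-\theta_j)\quad(i\ne j),\qquad b_{ii}=-\sum_{j\ne i}b_{ij}.$$

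At a kick, $\delta L\mapsto\sqrt{1-\eta^2}\,\delta L+\eta\chi(\beta\gamma)^{-1/2}\hat a\,\delta\theta$, where $\hat a$ is the Hessian of $\Psi$.

**Lemma 1.** *Along a trajectory, the vectors $\xi$ are independent standard Gaussians. The matrices $\hat a$ are independent centered Gaussian matrices, independent of the trajectory. For $N\ge4$ and any vectors $u,x$,*

$$\operatorname{Var}(u^t\hat a x)\ge(\max r_{ij})^{-2\alpha}|u|^2|x|^2.\tag{4}$$

*Proof.* Write $Z_{ij}$ in the orthonormal bases $(\mathbf e,\mathbf e')$ at $\theta_i$ and at $\theta_j$. Its four entries are again independent standard Gaussians. One enters $\partial_i\Psi$, one enters $\partial_j\Psi$, and the other two enter $\hat a$. This proves the first two assertions and gives

$$\operatorname{Var}(u^t\hat ax)=\sum_{i<j}r_{ij}^{-2\alpha}\big[(u_ix_j+u_jx_i)^2+(u_ix_i+u_jx_j)^2\big].$$

The brackets add up to $|u|^2|x|^2+2(u\cdot x)^2+(N-4)\sum_i u_i^2x_i^2$. ∎

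Thus both the flow and the kicks preserve the Gibbs measure, from which we draw the initial state. The process is ergodic. Indeed, for fixed initial angles, the lifted map $L\mapsto\theta(\tau)$ is smooth and differs from $\tau L$ by a bounded amount, so it is onto. Smooth maps send null sets to null sets, so every set of positive measure is reached with positive probability in two steps. If $\mathcal T_k$ is the tangent map over $k$ periods, the Furstenberg–Kesten theorem gives, almost surely,

$$\lambda_{max}=\lim_{k\to\infty}\frac{\ln\|\mathcal T_k\|}{k\tau}=\lim_{k\to\infty}\frac{\mathbf E\ln\|\mathcal T_k\|}{k\tau}.$$

Put $\rho=\min(\alpha/d,1)$ and $\ell=\ln(1/\epsilon)$.

**Theorem.** *Fix $d$, $\alpha>d/2$, $\beta>0$, $J_0<2/\beta$, $K\ge1$ and $0<s<\rho-1/2$. There is an integer $\nu$ with the following property. Suppose that $0<J\le J_0$, $\epsilon\le1/\nu$ and $\epsilon^{-1}\le N\le\epsilon^{-K}$, and that*

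$$\eta=\beta^{1/2}\epsilon^{1/2+s},\qquad \epsilon^K\le\chi\le1,\qquad \tau=T\epsilon^{-1/2},\qquad \ell^{\,\nu}\le T\le\epsilon^{-1/\nu}.$$

*Then*

$$\frac{\ln T}{2T}\,\epsilon^{1/2}\le\lambda_{max}\le2J^{1/2}.\tag{5}$$

This thermostat leaves the prediction (2) unchanged. It does not alter the equilibrium statistics of $\hat b$, and it acts at intervals much longer than $\tau_c$. Its friction rate, and the momentum variance it injects per unit time, are both of order $\epsilon^{3/2+2s}/T$. In (2) it would add a term of order $\chi^2\epsilon^{3/2+2s}/T$ to $\gamma\epsilon^2\tau_c$, which is negligible for $\chi\le\epsilon^{1/4}$. If $\alpha>3d/4$ we may take $s>1/4$. The whole injected variance is then smaller than $\gamma\epsilon^2\tau_c$ by a power of $\epsilon$.

## III. Resonant pair approach

### A. Units and conventions

If no $\nu$ worked, there would be a sequence of counterexamples with

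$$\epsilon\to0,\qquad \ln\ell=o(\ln T),\qquad \ln T=o(\ell).$$

It therefore suffices to prove that (5) eventually holds along any such sequence.

Positive constants $c,C$ depend only on the fixed parameters, and $\asymp$ means equality up to such constants. We write $f\prec g$, or $f=O_\prec(g)$, if $|f|\le\epsilon^{-o(1)}g$, where the $o(1)$ is deterministic and uniform in sites and times. Set

$$\mu=\epsilon^{1/2},\quad A=\epsilon^s,\quad \sigma_*=\epsilon^{\rho-1/2},\quad \zeta=\epsilon^{\min(s,\,\rho-1/2-s)/100},$$

so that

$$A\le\zeta^{100},\qquad \mu\le\sigma_*\le A\zeta^{100}.\tag{6}$$

Measure time in units of $1/\mu$ and put $v=L/\mu$. The equations of motion become

$$\dot\theta_i=v_i,\qquad \dot v_i=\sum_{j\ne i}r_{ij}^{-\alpha}\sin(\theta_j-\theta_i),$$

with kicks $v\mapsto\sqrt{1-\eta^2}\,v+A\xi$ at the times $kT$. Time $0$ refers to the state just after the first kick.

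Fix a constant $\Lambda>0$ and let $n=\lceil\Lambda\ell/\ln T\rceil$ and $S=nT$. Then $S\prec1$ and $(C\ell)^n\prec1$, whereas $T^n\ge\epsilon^{-\Lambda}$.

Until Sec. III F we omit the matrices $\hat a$. The tangent equation is then

$$\ddot x=\hat b(t)x,\qquad \dot x\mapsto\sqrt{1-\eta^2}\,\dot x\ \text{ at the kicks}.\tag{7}$$

Let $B$ be the matrix that sends $\dot x(0)$ to $x(S)$ when $x(0)=0$.

**Proposition.** *For every fixed $\Lambda$, $\|B\|\ge T^n$ with probability $1-o(1)$.*

The Proposition applies also when $\chi=0$. It gives amplification by any prescribed power of $1/\epsilon$ within less than one predicted Lyapunov time.

### B. Equilibrium estimates

Call $j\neq i$ *near* $i$ if $r_{ij}^d\le1/\epsilon$, and *far* otherwise. Then

$$\mu\sum_{j\text{ near}}r_{ij}^{-\alpha}\prec\sigma_*,\qquad \sum_{j\text{ far}}r_{ij}^{-2\alpha}\le C\sigma_*^2.\tag{8}$$

The strength of a bond after time averaging is measured by

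$$w_{ij}=\frac{r_{ij}^{-\alpha}}{1+|v_i(0)-v_j(0)|}.$$

The initial velocities are independent of one another and of the angles, and have densities at most $C\mu$. Averaging over $v_j(0)$ alone gives

$$\mathbf E_jw_{ij}\prec\mu r_{ij}^{-\alpha},\qquad \mathbf E_jw_{ij}^2\le C\mu r_{ij}^{-2\alpha},\qquad \mathbf P_j(w_{ij}\ge\zeta)\le C\mu/\zeta.\tag{9}$$

Call $\{i,j\}$ a *link* if $w_{ij}\ge\zeta$. This forces $r_{ij}^d\le\zeta^{-2}$, so each site has at most $C\zeta^{-2}$ possible partners, all of them near. We shall also use that the conditional Gibbs density of one angle, given the others, lies between $c$ and $C$.

**Lemma 2.** *There is an event $\mathcal E$ of probability $1-o(1)$ on which, for all sites and all times and kicks in $[0,S]$, one has $|\xi_i|\le\ell$, $|v_i(0)|\le\ell/\mu$, and*

$$\Big|\sum_{j\ne i}r_{ij}^{-\alpha}e^{\mathrm i\theta_j}\Big|\le\ell,\qquad \Big|\sum_{j\text{ far}}r_{ij}^{-\alpha}e^{\mathrm i\theta_j}\Big|\le\sigma_*\ell,\qquad \sum_{j\text{ near},\ w_{ij}<\zeta}w_{ij}\le\zeta\ell^2.\tag{10}$$

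*On $\mathcal E$, each $v_i$ has total variation $\prec1$, and for all $t_1,t_2\in[0,S]$,*

$$r_{ij}^{-\alpha}\int_{t_1}^{t_2}e^{\mathrm i(\theta_i-\theta_j)}dt\prec w_{ij}.\tag{11}$$

*Proof.* We use a local Ward identity, as in Aizenman and Simon [16]. Tilt the Gibbs measure by $\exp(u\sum_j c_j\cos\theta_j)$, with $u,c_j\ge0$, and let $m_i=\langle\cos\theta_i\rangle$. Integration by parts gives

$$m_i=\beta\epsilon\sum_jr_{ij}^{-\alpha}\langle\sin\theta_i\sin(\theta_i-\theta_j)\rangle+uc_i\langle\sin^2\theta_i\rangle.$$

The tilted density has nonnegative Fourier coefficients. Hence

$$0\le2m_i\le\beta\epsilon\sum_j r_{ij}^{-\alpha}m_j+uc_i,$$

and so $|m|\le u|c|/(2-\beta J)$ in the Euclidean norm. Integrating $c\cdot m$ in $u$ yields

$$\ln\mathbf E\exp\Big(u\sum_j c_j\cos\theta_j\Big)\le Cu^2|c|^2.$$

By rotation invariance, each of the first two bounds in (10) holds at a given time, with a factor 2 to spare, outside probability $Ce^{-c\ell^2}$. The bounds on $\xi_i$ and $v_i(0)$ have the same tails. When they hold, all velocities are bounded by a power of $1/\epsilon$, so a union bound over a polynomial grid of times suffices.

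Given $v_i(0)$, the last sum in (10) has independent terms in $[0,\zeta]$ and mean $\prec\sigma_*$. Its exponential moment at parameter $1/\zeta$ is therefore bounded, which gives the third bound.

The bound on the variation of $v_i$ follows from the equations of motion. If $|v_i(0)-v_j(0)|$ exceeds twice the variation of $v_i-v_j$ plus one, an integration by parts gives (11). Otherwise $w_{ij}\ge\epsilon^{o(1)}r_{ij}^{-\alpha}$, and we bound the integral by $S$. ∎

### C. A single resonant pair

For a link $\{i,j\}$, measure the influence of the other rotators by

$$\sigma=\sigma_*+\sum_{k\ne j,\ k\text{ near }i}w_{ik}+\sum_{k\ne i,\ k\text{ near }j}w_{jk}.$$

By (8) and (9),

$$\mathbf E[\sigma\mid\theta(0),v_i(0),v_j(0)]\prec\sigma_*.\tag{12}$$

Let $\mathcal P(t,t')$ be the $4\times4$ propagator of (7) when only the bond $\{i,j\}$ is kept in $\hat b$, still evaluated along the true trajectory. Put

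$$g=\sup_{0\le t'\le t\le S}T^{-(t-t')/T}\|\mathcal P(t,t')\|\ \ge1 .$$

Call the link *quiet* if $g\sigma\le\zeta$. The sites of a quiet link belong to no other link.

**Lemma 3.** *The expected number of links that are not quiet, counted on $\mathcal E$, is $\prec N\mu A\zeta^3$.*

*Proof.* In Steps 1–3 we work on $\mathcal E$, with a link for which $\sigma\le1$.

*Step 1: the pendulum.* The angle $\phi=\theta_i-\theta_j$ obeys $\ddot\phi=-\omega^2\sin\phi+f$. Here $\omega^2=2r_{ij}^{-\alpha}\in[\zeta,2]$, and $f$ is the force due to the other rotators. On the $k$th period, $kT\le t<(k+1)T$, put

$$F=\int_{kT}^tf\,dt',\qquad p=\frac{\dot\phi-F}{\omega},\qquad h=\frac{p^2}2-1-\cos\phi .$$

Lemma 2 gives $F\prec\sigma$ and $p\prec1/\zeta$. Also,

$$\dot\phi=\omega p+F,\qquad \dot p=-\omega\sin\phi,\qquad \dot h=F\sin\phi.\tag{13}$$

Thus $h-h_k\prec\sigma$, where $h_k$ is the value just after kick $k$. The separatrix is $h=0$ and the elliptic point is $h=-2$. Let

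$$D=\min(1,|h|,h+2),$$

and let $D_k$ be its value at $h_k$. The vector $X=(p,-\sin\phi)$ satisfies

$$D\le|X|^2\le2p^2+2D.\tag{14}$$

For the lower bound, at fixed $h$ the minimum of $|X|^2$ is $2h$ if $h\ge0$ and $|h|(h+2)$ if $h<0$. For the upper bound, $\sin^2\phi\le\min(1,\,p^2-2h,\,2h+4)$.

Just after a kick, $p=\tilde p+Y$. Here $\tilde p=\sqrt{1-\eta^2}\,\dot\phi^-/\omega$ is determined before the kick, and $Y$ is an independent centered Gaussian with standard deviation $\bar A=\sqrt2A/\omega$. The jump of $p$ is

$$\Delta=Y+O_\prec(\sigma/\zeta),\qquad |Y|\le2\bar A\ell\prec A\zeta^{-1/2}.\tag{15}$$

For the kicks $k=1,\dots,n-1$ define

$$Q_k=1+\frac{\bar A|\tilde p|}{\min(|h_k|,h_k+2)} .$$

*Step 2: between kicks.* In this step and the next, assume that

$$D_k\ge\max(A\zeta^5,\ \sigma\zeta^{-5})\qquad\text{for } 0\le k<n.\tag{16}$$

Then $|X|^2\ge D_k/2$ during period $k$. The relative tangent vector $y=(x_i-x_j,\ (\dot x_i-\dot x_j)/\omega)$ of the pair obeys $\dot y=\omega(y_2,-y_1\cos\phi)$. By (13), $X$ obeys the same equation up to the error $(0,-F\cos\phi)$. With $X^\perp=(\sin\phi,p)$, write

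$$y=UX+D_kW\frac{X^\perp}{|X|^2},\qquad \|y\|_k=|U|+|W|.\tag{17}$$

Then $|y|\le2|X|\,\|y\|_k$ and $\|y\|_k\le3|X||y|/D_k$. Differentiating $U=X\cdot y/|X|^2$ and $W=X^\perp\cdot y/D_k$ gives

$$\dot U=\omega D_k\Gamma\,W+O\Big(\frac{|F||y|}{D_k}\Big),\qquad \dot W=O\Big(\frac{|F||y|}{D_k}\Big),$$

where

$$\Gamma=\frac{(1-\cos\phi)(p^2-\sin^2\phi)}{|X|^4}.$$

Here $|\omega D_k\Gamma|\le C$, and the error terms are $\prec\zeta^4\|y\|_k$. Since $T\prec1$, the evolution of $(U,W)$ over any part of the period is

$$\begin{pmatrix}1&\int\omega D_k\Gamma\,dt\\0&1\end{pmatrix}+o(1),\tag{18}$$

which has norm at most $CT$. The friction at the next kick changes $(U,W)$ by a relative amount at most $C\eta^2|X|^2/D_k\prec\zeta^3$. We absorb it into the error in (18).

*Step 3: across a kick.* It remains to change coordinates from $X^-$ to $X^+=X^-+(\Delta,0)$. By (6), (15) and (16), $\Delta^2=o(D_{k+1})$, so $\Delta=o(|X^+|)$. The vector $X/|X|^2$ jumps by $|\Delta|/(|X^+||X^-|)$ in norm. Hence

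$$U^+=U^-+o(\|y\|_k),\qquad D_{k+1}W^+=D_kW^-+\Delta\,y_2.\tag{19}$$

From (14)–(16) and $\bar A|\tilde p|\le1$,

$$|\Delta||X^\pm|\le C|Y||\tilde p|+o(D_{k+1})\le C\ell\,Q_{k+1}D_{k+1}.$$

The last expression also bounds $|h_{k+1}-h_k|$, and therefore $D_k$. Thus $\|y\|_{k+1}\le C\ell Q_{k+1}\|y\|_k$.

The sum $x_i+x_j$ evolves freely. Multiplying the bounds over all periods and using $(C\ell)^n\prec1$, we find

$$g\prec\frac{\max|X|^2}{\omega\min_kD_k}\prod_kQ_k.\tag{20}$$

*Step 4: probabilities.* Given the past, both $h_k$ and $h_k+2$ have the form $(\tilde p+Y)^2/2-\text{const}$. For $0<u\le1$, such a quantity lies within $u\bar A|\tilde p|$ of zero with probability at most $C\sqrt u$. To see this, put $b=|\tilde p|/\bar A$. The region $|\tilde p+Y|\ge|\tilde p|/2$ contributes at most $Cu$, and its complement at most $C\sqrt{bu}\,e^{-b^2/8}$. Consequently,

$$\mathbf E[Q_k^{1/4}\mid\text{past}]\le C.$$

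By stationarity, just after each kick $(\phi,p)$ has density at most $C\mu$. The region $\{D\le u\}$ has area at most $Cu\ln(1/u)$ for $u\le1/2$, and a link has $|p(0)|\le1/\zeta$. For a given possible link, consider three events.

(a) $D_k<A\zeta^5$ for some $k$. This has probability $\prec\mu A\zeta^5$.

(b) The pair is a link and $\sigma>\zeta^{45}\max(D_0,A)$. By (12) and Markov's inequality, this has probability
$$\prec\sigma_*\zeta^{-45}\,\mathbf E\big[1_{\rm link}/\max(D_0,A)\big]\prec\mu\sigma_*\zeta^{-46}\le\mu A\zeta^5.$$

(c) $D_0<A\zeta^{-3}$ and $\prod_k Q_k>\zeta^{-32}$. This has probability $\prec\mu A\zeta^{-3}\cdot C^n\zeta^8\prec\mu A\zeta^5$.

Take a link for which none of these occurs, on $\mathcal E$. If $D_0\ge A\zeta^{-3}$, then (13) and (15) give $h_k-h_0\prec\zeta D_0$, so that $D_k\ge D_0/2$ and $Q_k\le2$ for all $k$. Whatever the value of $D_0$, we therefore have

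$$\min_k D_k\ge\zeta^8\max(D_0,A),\qquad \prod_k Q_k\le\zeta^{-32}.$$

In particular (16) holds. Now (20) gives $g\sigma\prec\zeta^{-2-1/2-8-32+45}=\zeta^{5/2}$, so the link is quiet. There are at most $CN\zeta^{-2}$ possible links, and the lemma follows. ∎

### D. Pairs that expand in every period

**Lemma 4.** *With probability $1-o(1)$, there are at least $(c/\ell)^nN\mu A$ quiet links with the following properties. They have $g\prec1/A$, and under $\mathcal P$ the initial data $x_i=x_j=0$, $\dot x_i=-\dot x_j=1$ lead to*

$$|x_i(S)-x_j(S)|\ge(c/\ell)^n\,T^n/A.\tag{21}$$

*Proof.* Fix at least $N/3$ disjoint pairs of nearest neighbors. For these, $\omega=\sqrt2$ and $\bar A=A$. Let $I_k=[A,2A]$ for even $k$ and $I_k=[3A,4A]$ for odd $k$. Call a pair *tuned at $k$* if, just after kick $k$:

- $|\phi-\pi/2|\le1/2$ modulo $2\pi$, $p>0$ and $h_k\in I_k$;
- the unforced pendulum started from this state is within $1/4$ of $\pi/2$, modulo $2\pi$, after time $T$.

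*Tuning is not too unlikely.* Put $\bar p(\phi,h)=(2h+2+2\cos\phi)^{1/2}$. For $h\in[A,4A]$, the integrals of $\bar p^{-1}$ and $\bar p^{-3}$ over one turn are $\asymp\ell$ and $\asymp1/A$, respectively. The final angle $\Phi(h)$ of the unforced pendulum is defined by $\int_\phi^\Phi\bar p^{-1}=\omega T$. Hence the pendulum makes $\asymp T/\ell$ turns, and

$$\Phi'(h)=\bar p(\Phi,h)\int_\phi^\Phi\bar p^{-3}\asymp\bar p(\Phi,A)\,\frac{T}{\ell A}.$$

As $h$ increases, one turn of $\Phi$ takes an interval of length $\asymp\ell^2A/T=o(A)$. A fraction at least $c/\ell$ of that interval has $\Phi$ within $1/4$ of $\pi/2$. So, for each admissible $\phi$, the tuned energies have measure at least $cA/\ell$.

*Many pairs stay tuned.* At time 0, the conditional density bound on the angles shows that the number of pairs with $|\phi-\pi/2|\le1/2$ dominates a binomial variable of mean $cN$. Given the angles, these pairs are tuned independently, each with probability at least $c\mu A/\ell$. Discard those with $\sigma>A\zeta^{45}$. By (12), the expected number of tuned pairs discarded is $\prec N\mu A\zeta^{55}$, which is negligible.

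Suppose that a remaining pair is tuned at $0,\dots,k$. On $\mathcal E$, Eq. (13) gives

$$\dot\phi=\omega\,\bar p(\phi,h_k)\,\big[1+O_\prec(\sigma/A)\big]$$

throughout period $k$. Dividing by $\bar p$ and integrating shows that the true final angle differs from $\Phi(h_k)$ by $o(1)$. The pair thus meets the next kick with $|\phi-\pi/2|\le1/2$ and $\tilde p=\bar p(\phi,h_k)+o(A)$.

Given the past, pairs in such a state become tuned at $k+1$ independently, each with probability at least $c/\ell$. All the binomial means involved exceed $\epsilon^{-c}$, since $N\mu A\ge\epsilon^{s-1/2}$. Chebyshev's inequality at each step leaves, with probability $1-o(1)$, at least $(c/\ell)^nN\mu A$ pairs that are tuned at $0,\dots,n-1$.

These pairs are links with $D_k\asymp A$, $|X|\le C$ and $Q_k\le C$. By (20) they have $g\prec1/A$, so they are quiet.

*Tuned pairs expand.* Along such a pair $h\asymp A$, and

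$$p^2-\sin^2\phi=2h+(1+\cos\phi)^2>0,$$

so $\Gamma\ge0$. In each turn the pair spends a time at least $c$ in the region $|\phi-\pi|\le\sqrt A$, where $\Gamma\ge c/A$. The shear in (18) over a full period is therefore at least $cT/\ell$.

Suppose that $|U|\le C_0|W|$ at the start of a period. At its end, $|U^-|\ge c(T/\ell)|W|$ and $W^-=o(|U^-|)$. At that moment $p\asymp\sin\phi\asymp1$, so (17) gives $|y_1|\asymp|y_2|\asymp|U^-|$.

The intervals $I_k$ alternate, so $|\Delta|\asymp A$. By (19), $|W^+|\asymp|U^+|\asymp|U^-|$, with constants independent of $C_0$. For a large fixed $C_0$, the condition $|U|\le C_0|W|$ is thus reproduced, and $|W|$ gains a factor $cT/\ell$ in every period. Initially $|U|\le C$ and $|W|\asymp1/A$. This proves (21). ∎

### E. Restoring the interaction

We now prove the Proposition. Divide the lattice into quiet links and *single* sites. Put $g_i=g$ on the two sites of each quiet link, and $g_i=1$ on single sites. Write $\hat b=\hat b^0+\hat b^1$, where $\hat b^0$ contains the bonds of the quiet links, including their diagonal terms.

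Let $x^0$ solve (7) with $\hat b^0$ in place of $\hat b$. The full solution with the same initial data is characterized by

$$x=x^0+\mathcal Kx,\qquad(\mathcal Kx)(t)=\int_0^tG(t,t')\,\hat b^1(t')\,x(t')\,dt',\tag{22}$$

where $G$ is the velocity-to-position block of the propagator for $\hat b^0$. We use the Hilbert norms

$$\|x_i\|^2=\int_0^S(x_i^2+\dot x_i^2)\,T^{-2t/T}dt,\qquad \|x\|^2=\sum_i\frac{\|x_i\|^2}{g_i}.$$

Note that $x_i(t)\prec T^{t/T}\|x_i\|$.

Consider a term of the entry $b^1_{ij}$, possibly with $i=j$, whose integrals over subintervals of $[0,S]$ are all $\prec w$. Between kicks, $G$, $\partial_tG$, $\partial_{t'}G$ and $\partial_t\partial_{t'}G$ are blocks of the propagator, up to sign. In column $i$ they are therefore $\prec g_iT^{(t-t')/T}$.

Integrate by parts in each period. The contribution of the term to $\mathcal Kx$, and its time derivative, are then $\prec g_iw\,T^{t/T}\|x_j\|$ at every time. By Bessel's inequality and $S\prec1$, this pointwise bound controls the Hilbert–Schmidt norm. Taking the weights into account, the term contributes to $\mathcal K$ an operator with

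$$\|\cdot\|_{HS}\prec\sqrt{g_ig_j}\;w.\tag{23}$$

For an off-diagonal entry, (11) allows us to take $w=w_{ij}$.

Split $\mathcal K=\mathcal K_1+\mathcal K_2$. Into $\mathcal K_1$ put the off-diagonal entries between near, unlinked single sites, together with all diagonal terms that do not come from links. The off-diagonal part has norm $\prec\zeta$, by (10) and Schur's test. The diagonal part has norm $\prec\zeta$ on a single site, by (10) and (11), and $\prec g\sigma\le\zeta$ on a quiet link. Hence $\|\mathcal K_1\|\prec\zeta$.

The remaining terms form $\mathcal K_2$. They are of four kinds, and we bound their contributions to $\mathbf E[1_{\mathcal E}\|\mathcal K_2\|_{HS}^2]$.

1. *Links that are not quiet.* Both ends are single sites. Each off-diagonal entry contributes $\prec1$. By Cauchy–Schwarz, the diagonal terms at a site contribute $\prec\gamma$ times the number of links at that site. By Lemma 3 the total is $\prec N\mu A\zeta^3$.

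2. *Far entries between single sites.* By (8) and (9) they contribute $\prec N\mu\sigma_*^2$.

3. *Entries between a quiet link and the single sites.* Each quiet link contributes $\prec g\sigma^2\le\sigma$. By (9) and (12), the sum of $\sigma$ over all links has mean $\prec N\mu\zeta^{-3}\sigma_*$.

4. *Entries between two quiet links.* Here $g_i,g_j\le1/\sigma_*$. If $j$ is near $i$, then also $g_iw_{ij}\le1$. Thus $g_ig_jw_{ij}^2$ is at most $w_{ij}/\sigma_*$ for near sites and $r_{ij}^{-2\alpha}/\sigma_*^2$ for far sites. Summing over the possible partners of $i$ and $j$, and averaging over their velocities first, gives a factor $(C\mu\zeta^{-3})^2$. By (8) and (9) the total is $\prec N\mu^2\zeta^{-6}$.

By (6), all four are $\prec N\mu A\zeta^3$. So, with probability $1-o(1)$, $\|\mathcal K_2\|_{HS}^2\le N\mu A\zeta^{5/2}$. Separating the singular values of $\mathcal K_2$ that exceed $\zeta$, we obtain

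$$\mathcal K=\mathcal K'+\mathcal K'',\qquad\|\mathcal K'\|\prec\zeta,\qquad\operatorname{rank}\mathcal K''\le N\mu A\zeta^{1/2}.\tag{24}$$

The operator $\mathcal K''$ contains everything we do not control, including resonant triples and collective modes. Its rank is smaller than the number of pairs in Lemma 4.

Take $x(0)=0$ and $\dot x(0)=q$, where $q$ lies in the span of the initial velocities of those pairs. By counting dimensions, we can choose $q\ne0$ such that

$$\mathcal K''(1-\mathcal K')^{-1}x^0=0 .$$

Then $x=(1-\mathcal K')^{-1}x^0$ satisfies (22), so it is the true solution.

Since $g\prec1/A$ on the chosen pairs, $\|x^0\|\prec A^{-1/2}|q|$, and hence $\|x-x^0\|\prec\zeta A^{-1/2}|q|$. Restricted to the sites of these pairs, the vector $x(S)-x^0(S)$ therefore has length $\prec\zeta T^n|q|/A$. By (21), $x^0(S)$ has length at least $\epsilon^{o(1)}T^n|q|/A$. It follows that $|x(S)|\ge T^n|q|$, and the Proposition is proved. ∎

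### F. Infinite times and scaling laws

Different pairs expand in different blocks of length $S$. We use the matrices $\hat a$ to pass the growth from one block to the next. Joining blocks by means of noise is a familiar device in the stability theory of Lyapunov exponents [17].

Choose $\Lambda=4(1+K+K\alpha/d)$. Let $B_k$ be the matrix $B$ for the block $[kS,(k+1)S]$. The constant vector lies in the kernel of $\hat b$, so $\|B_k\|\ge T\ge1$ on every trajectory. By stationarity and the Proposition,

$$\mathbf E\ln\|B_k\|\ge(1-o(1))\,n\ln T.$$

Restore the matrices $\hat a$. Let $x^{(k)}=\delta\theta(kS)$, starting from $x^{(0)}\neq0$. Condition on the whole trajectory and on the matrices $\hat a$ before time $kS$. Choose a unit vector $u$ with $|B_k^tu|=\|B_k\|$. The number $u\cdot x^{(k+1)}$ is affine in each of the $n$ matrices $\hat a$ that act in $[kS,(k+1)S)$.

For a constant $y$ and a centered Gaussian $Y$, scaling gives

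$$\mathbf E\ln|y+Y|\ge\ln\max\big(|y|,\sqrt{\operatorname{Var}Y}\big)-C.\tag{25}$$

Apply (25) $n-1$ times to replace all but the first of these matrices by zero, at a total cost of at most $Cn$. What remains is a constant plus $A\chi\gamma^{-1/2}u^tB_k\,\hat a\,x^{(k)}$. Apply (25) once more, now using the variance bound (4). After averaging over the conditioning,

$$\mathbf E\ln|x^{(k+1)}|-\mathbf E\ln|x^{(k)}|\ \ge\ \mathbf E\ln\|B_k\|+\ln\big(A\chi N^{-\alpha/d}\big)-Cn.$$

The middle term is at least $-\Lambda\ell/4\ge-\tfrac14n\ln T$. The right side is thus eventually at least $\tfrac12n\ln T$. A block lasts $n\tau$ in the original units, so the lower bound in (5) follows.

For the upper bound, use the norm $(2J|\delta\theta|^2+|\delta L|^2)^{1/2}$. Since $\|\epsilon\hat b\|\le2J$, it grows at a rate at most $\sqrt{2J}$ between kicks. A kick multiplies it by at most $1+\|\hat a\|$, and $\mathbf E\ln(1+\|\hat a\|)\le C\ell$. Hence

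$$\lambda_{max}\le\sqrt{2J}+C\ell\,\epsilon^{1/2}/T\le2\sqrt J.$$

This completes the proof of the Theorem. ∎

To compare with earlier work, take $T=\ell^{\,\nu}$ and substitute $\epsilon=J/\widetilde N$. For $d/2<\alpha<d$ and fixed $J<2/\beta$, the conditions on $N$ hold for all large $N$ once $K>d/(d-\alpha)$. The thermostatted model then satisfies

$$\lambda_{max}\ge N^{-(1-\alpha/d)/2-o(1)}\qquad(N\to\infty).\tag{26}$$

In the usual notation $\lambda_{max}\sim N^{-\kappa}$, this means $\kappa\le(1-\alpha/d)/2$, whereas (2) gives $\kappa=2(1-\alpha/d)/3$. For $\alpha>d$ and $\epsilon^{-1}\le N\le\epsilon^{-K}$, the two bounds in (5) match:

$$\lambda_{max}=J^{1/2+o(1)}\qquad(J\to0),\tag{27}$$

whereas (2) gives $J^{2/3}$.

## IV. Concluding remarks

Ergodicity, together with the variance and the short-time correlations of the Hessian, does not determine the LLE of the α-XY model, even to leading power. The pairs responsible for (26) and (27) make up a fraction $\epsilon^{1/2+s+o(1)}$ of the system, so they do not affect those averages. But they amplify perturbations at the pendulum frequency $\epsilon^{1/2}$, up to logarithms, and they do so for long enough to outweigh the cost of passing the growth to new pairs.

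The thermostat is an essential part of the proof. Its kicks turn the shear of a pendulum into exponential growth, and their long period makes that growth easy to control. We have proved nothing about the isolated system, about white noise, or about $\alpha\le d/2$. For $\alpha<d$ we have no matching upper bound.

In the isolated system, a resonant third rotator should play the role of the kicks, as observed for chains in Ref. [7]. We therefore conjecture that $\kappa=(1-\alpha/d)/2$ holds there too, for $d/2<\alpha<d$. The empirical fit $\kappa=[1-(\alpha/d)^2]/[3+(\alpha/d)^2/2]$ of Ref. [6] is close to this value:

| $\alpha/d$ | Fit to simulations | $(1-\alpha/d)/2$ | $2(1-\alpha/d)/3$ |
|---|---|---|---|
| 0.6 | 0.20 | 0.20 | 0.27 |
| 0.8 | 0.11 | 0.10 | 0.13 |

The agreement is not decisive, because finite-size corrections to (2) also account reasonably for these data [4,5]. A sharper test would be to check whether the Lyapunov vector concentrates on neighbors whose velocities differ by $O(\epsilon^{1/2})$.
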